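# Correlation Reversal by Convex Zones Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

When two stationary random fields are averaged over a zone chosen independently of them, the correlation of the averages is confined by the coherence of the fields (Huang 2026). We show that for convex zones this bound cannot be sharpened to an exact, checkable criterion. We work in the plane, with exponential auto-covariances. The cross-covariance is a rational multiple $r$ of them plus a compactly supported piecewise polynomial, which need not be isotropic. (A) For every recursively enumerable set $H$ we construct a one-parameter family of such models, arbitrarily close to the intrinsic correlation model, whose $n$-th member has a convex zone with correlation below $r$ if and only if $n\in H$. When such zones exist, they approximate every convex shape after rescaling. Connected zones fall below $r$ in every member, so the difficulty comes from convexity. (B) No algorithm decides whether averaging over a convex zone can make a positive correlation negative. Neither the diameter nor the number of sides needed for a reversal has a computable bound. (C) The question is decidable for convex polygons with a bounded number of sides, and both ends of the range over all convex zones can be computed to any prescribed accuracy.

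**Keywords:** modifiable areal unit problem; change of support; coherence; convex body; covariogram; chord measure; undecidability

## 1 Introduction

### 1.1 The problem

Zonal data are averages, and the correlation between two averages need not resemble the correlation between the variables averaged (Gehlke & Biehl 1934; Openshaw & Taylor 1979). An analyst has two familiar safeguards. One is to fix the zones before seeing the data. The other is to allow only well-shaped zones, for example convex ones.

Suppose that both safeguards are in force and that the covariance structure is known exactly. The correlation for any one zone is then a ratio of explicit integrals. This paper asks whether one can also tell what happens over all convex zones, and in particular whether any of them reverses the sign of the correlation.

### 1.2 What is known and what is missing

Huang (2026) proved three results on data-independent designs for jointly stationary fields. The zonal correlation lies in the smallest closed interval containing zero and the essential range of the real coherence (Theorem 8.9 there). It has one non-zero value for all connected shapes and their mixtures exactly under the intrinsic correlation model (Theorem 8.11). Finitely many designs cannot certify that model (Proposition 8.13). Two questions remain.

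**Can the coherence bound be made exact?** Invariance has a simple necessary and sufficient condition. Applications often need less, namely that the correlation stays positive or above a threshold. For this the coherence gives only a sufficient condition, and it makes no use of the shape of the zones.

**Can a restricted family of zones serve as a test?** Proposition 8.13 of that paper concerns a finite list of designs fixed before the model is chosen. It leaves open that, for a known model, one could examine all convex zones up to a size or a number of sides computed from the model.

We answer both questions in the negative for convex zones in the plane.

### 1.3 Approach

The block covariance of a convex zone is an integral over its chords. We construct cross-covariances for which only short chords contribute. The interior of a large zone then contributes nothing, and neither do its straight edges. Along a nearly horizontal part of the boundary, what remains is essentially a translation-invariant quadratic form in the curvature.

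Convexity says that the curvature is non-negative. A convex boundary can therefore carry any finite non-negative sequence, as a row of slight bends, and the block covariance evaluates a prescribed quadratic form on that sequence. The main work is to prove that no other convex shape, such as a needle or a sharp wedge, produces a negative value by accident. We then choose the form so that it takes a negative value exactly when a given Diophantine equation has a solution.

### 1.4 Main results

Consider fields $X,Y$ on $\mathbb R^2$ with
$$C_{XX}(h)=C_{YY}(h)=e^{-|h|},\qquad C_{XY}(h)=r\,e^{-|h|}+C(h).\tag{1.1}$$
A **model** is a valid covariance structure of this form in which $r$ is rational and $C$ is an even spline (Section 3.1). A model has a finite description, and $C=0$ is the intrinsic correlation model. Write $\rho(A)$ for the correlation of the averages over a zone $A$, and $\rho_*$ for its infimum over convex zones.

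**Main Theorem.**

**(A) Convex zones: a universal family.** Let $H$ be a recursively enumerable set of positive integers, let $r\in(-1,1)$ be rational, and let $\eta>0$. There is a polynomial $\tau\mapsto C_\tau$, whose coefficients are even splines, with the following properties. For every $\tau\in[0,1]$, (1.1) is valid with $C=C_\tau$, the fine-scale correlation exceeds $r$, and the coherence is everywhere within $\eta$ of $r$. At $\tau=1/n$:

- if $n\notin H$, every convex zone has $\rho(A)\ge r$, and $\rho_*=r$;
- if $n\in H$, there are convex zones with $\rho(A)<r$, and their rescaled copies are dense among convex bodies in the Hausdorff metric.

In both cases the coherence takes values below $r$, and so does $\rho(A)$ for some connected zone.

**(B) No exact criterion.** For each rational $r\in(-1,1)$ there is one such family for which:

1. no algorithm decides, given $n$, whether $\rho_*\ge r$;
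2. every algorithmic sufficient condition for $\rho_*\ge r$ misses infinitely many $n$ with $\rho_*=r$;
3. the set of $\tau$ with $\rho_*\ge r$ is not semialgebraic;
4. among the $n$ with $\rho_*<r$, no computable function of $n$ bounds the diameter needed for a convex zone with $\rho(A)<r$, and none bounds the number of sides needed for such a polygon.

**(C) What can be computed.** Given a model and $m$, it is decidable whether some convex polygon with at most $m$ sides has $\rho(A)<r$. Given a model, $\rho_*$ can be computed to any prescribed accuracy.

The case $r=0$ is reversal of sign. Replacing $C$ by $-C$ gives the same statements for the upper end of the range. By the density in (A), the problem stays undecidable if only nearly circular convex zones are allowed, or only nearly square ones.

**Completeness.** The results used without proof are listed in Section 3.2. The central new step is Theorem 5.1. Proposition 6.1 is an algebraic tool built from known devices. It is proved in full to keep the paper self-contained, and no priority is claimed for it.

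### 1.5 Organization

Section 2 reviews related work and Section 3 fixes the setting. Section 4 expresses block covariances through chords and curvature. Section 5 proves the geometric theorem, and Section 6 supplies the algebraic input. Section 7 proves (A) and (B), Section 8 proves (C), and Section 9 discusses implications and limitations.

## 2 Related work

### 2.1 Change of support

The block covariance formula is classical (Journel & Huijbregts 1978), as is the invariance of correlation under the intrinsic correlation model (Wackernagel 2003). The closest work is Huang (2026), whose design-level correlation we use. Emery & Lantuéjoul (2026) treat a different positivity question, namely which covariances are compatible with a given set of field values, and note NP-hard problems that arise there.

### 2.2 Chords and convexity

A block covariance is a linear functional of the covariogram $\gamma_A(h)=|A\cap(A+h)|$. Its relation to chord lengths is classical (Matheron 1975; Santaló 1976), and Lemma 4.1 is a form of that relation. Averkov & Bianchi (2009) proved that the covariogram determines a planar convex body up to translation and point reflection. Treating convexity as a sign condition on curvature is standard in shape optimization (Lamboley & Novruzi 2009).

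### 2.3 Positivity and undecidability

A matrix is copositive if its quadratic form is non-negative on non-negative vectors. For finite matrices this property is decidable, though co-NP-complete (Murty & Kabadi 1987). Baumgartner (2007) gave translation-invariant copositive kernels that are not sums of a non-negative and a positive definite kernel.

Hatami & Norin (2011) proved that linear inequalities between graph densities are undecidable. Wang & Navascués (2017) proved that the minimum energy per site of a two-dimensional lattice system can be approximated but not determined exactly, a contrast like that between (B) and (C). Section 6 adapts the encoding of equations by matrix products used for probabilistic automata (see Rote 2024 for results and history). It also uses the weight-shifting argument of Motzkin & Straus (1965) and the familiar device of Sidon sets.

### 2.4 Position of this paper

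We know of no earlier undecidability result for block covariances of convex zones. In geometric terms, we show that the validity of $\int C\gamma_A\ge0$ for all planar convex bodies is undecidable for splines $C$. By the last sentence of (A), none of our kernels $C$ is itself copositive. Their positivity, when it holds, is due to the convexity of the zones.

## 3 Setting and preliminaries

### 3.1 Zones, models and sequences

A **zone** is a non-empty bounded connected open subset of $\mathbb R^2$. We identify a convex zone with its closure. A **spline** is a compactly supported $C^4$ function that is a polynomial with rational coefficients on each cell of a finite rectangular grid with real algebraic coordinates. We use the same word in one variable. Put
$$I_C(A)=\iint_{A\times A}C(s-t)\,ds\,dt,\qquad V(A)=\iint_{A\times A}e^{-|s-t|}\,ds\,dt .$$
Under (1.1),
$$\rho(A)=r+\frac{I_C(A)}{V(A)},\qquad \operatorname{coh}(\omega)=r+\frac{(1+|\omega|^2)^{3/2}}{2\pi}\,\hat C(\omega),\tag{3.1}$$
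where $\hat C(\omega)=\int e^{-ih\cdot\omega}C(h)\,dh$. The structure (1.1) is valid exactly when $|\operatorname{coh}|\le1$, since this says that the spectral matrix is positive semi-definite.

The two variances are equal. Hence the correlation of a design that mixes several shapes is a weighted average of their values $\rho(A)$, and mixtures do not change $\rho_*$.

For a symmetric matrix $W$ indexed by $\mathbb Z$, write $Q_W(w)=\sum W_{ij}w_iw_j$. We call $W$ **copositive** if $Q_W(w)\ge0$ for all finitely supported $w\ge0$. A vector $c=(c_1,\dots,c_R)$ is extended by $c_0=1$, $c_{-j}=c_j$ and $c_j=0$ for $|j|>R$. It is identified with the matrix $(c_{i-j})$.

### 3.2 Standard results used without proof

- **(S1)** In a planar convex body, the length of parallel chords is a concave function of their offset, and $\gamma_A$ is non-increasing along rays from the origin. Every such body is an affine image of one lying between the concentric discs of radii 1 and 2 (Schneider 2014).
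- **(S2)** Let $dG=d\theta\,dp$ be the measure on lines with direction $\theta\in[0,\pi)$ and offset $p$. For two points at positions $u,u'$ on their common line, $ds\,dt=|u-u'|\,du\,du'\,dG$. If a chord of length $\ell$ meets a convex curve at angles $\alpha_1,\alpha_2$, then $dG=\ell^{-1}\sin\alpha_1\sin\alpha_2\,dl_1\,dl_2$, where $l_1,l_2$ are the arc-length coordinates of its ends (Santaló 1976).
- **(S3)** For each recursively enumerable set $H$ of positive integers there is an integer polynomial $P$ such that $n\in H$ if and only if $P(n,y)=0$ for some vector $y$ of non-negative integers. Some such sets are undecidable (Matiyasevich 1993).
- **(S4)** Solvability over $\mathbb R$ of finite systems of polynomial equations and inequalities with real algebraic coefficients is decidable (Tarski 1951).

**Lemma 3.1 (strips).** If all chords of a convex body in one direction have length at most $L$, the body lies in a strip of width at most $L$.

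*Proof.* Take the direction to be vertical. The upper boundary $f$ is concave, the lower boundary $e$ is convex, and $f\le e+L$. By separation there is an affine function $l$ with $f\le l\le e+L$. The body lies between the graphs of $l-L$ and $l$. $\blacksquare$

## 4 Convex zones: chords and curvature

Let $\mathcal E=h\cdot\nabla$ and $\mathcal D=\frac12(\mathcal E+2)(\mathcal E+3)$. For a line meeting the interior of a convex zone $A$, let $h$ be its chord vector, defined up to sign, and let $\ell=|h|$. The **chord measure** of $A$ is $d\mu_A=\ell^3\,dG$.

**Lemma 4.1 (chord formula).** If $g$ is even and $C^2$, then $I_{\mathcal Dg}(A)=\int g(h)\,d\mu_A$ for every convex zone $A$. If $g$ also has compact support, then
$$\int\mathcal Dg\,dh=\int|h|\,\mathcal Dg\,dh=0 .$$

*Proof.* For a unit vector $e$ we have $(t^3g(te))''=2t\,\mathcal Dg(te)$. By (S2), a chord with vector $\ell e$ contributes
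$$2\int_0^\ell(\ell-t)\,t\,\mathcal Dg(te)\,dt=\ell^3g(\ell e).$$
For the second claim, integration by parts in polar coordinates gives $\int|h|^k(\mathcal E+k+2)f=0$ for compactly supported $f$. Take $k=0$ and $k=1$. $\blacksquare$

For a positive measure $\nu$ on the line and $x<y$, put
$$\sigma_\nu(x,y)=\int_{(x,y)}(y-\xi)\,\nu(d\xi)\cdot\int_{(x,y)}(\zeta-x)\,\nu(d\zeta).$$
For an even, continuous, compactly supported function $g_1$ on the line, put
$$\mathcal Tg_1(d)=\frac16\int_{|d|}^\infty(t^3-|d|^3)\,g_1(t)\,dt .$$

**Lemma 4.2 (the boundary form).**

(a) Let $f$ be the upper boundary of $A$ and $\nu=-f''$. On chords joining points of its graph with abscissas $x<y$, we have $d\mu_A=\sigma_\nu(x,y)\,dx\,dy$.

(b) For every finite positive measure $\nu$ with compact support,
$$\iint_{x<y}g_1(y-x)\,\sigma_\nu(x,y)\,dx\,dy=\iint\mathcal Tg_1(\xi-\zeta)\,\nu(d\xi)\,\nu(d\zeta).$$

*Proof.* (a) By (S2), $d\mu_A=(\ell\sin\alpha_1\,dl_1)(\ell\sin\alpha_2\,dl_2)$. The first factor is
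$$[f(x)+f'(x)(y-x)-f(y)]\,dx=\Big(\int_{(x,y)}(y-\xi)\,\nu(d\xi)\Big)dx .$$
The second is computed in the same way.

(b) Use Fubini's theorem and symmetrize in $\xi,\zeta$. For $d=\zeta-\xi\ge0$, write $x=\xi-p$ and $y=\zeta+q$ with $p,q>0$. The symmetrized weight is
$$\tfrac12[(d+p)(d+q)+pq]=pq+\tfrac12d(d+p+q).$$
With $t=y-x$ fixed, its integral over $0<p<t-d$ is
$$\tfrac16(t-d)^3+\tfrac12d\,t\,(t-d)=\tfrac16(t^3-d^3).\qquad\blacksquare$$

## 5 From sequences to convex zones: a transfer theorem

**Theorem 5.1 (transfer).** For positive integers $R,B$ there are even splines $G_0,\dots,G_R$ such that, for every $c\in[-B,B]^R$, the function $C=G_0+\sum_{j=1}^R c_jG_j$ has these properties.

(a) $C(0)>0$ and $\int C=\int|h|\,C=0$. On discs of radius tending to infinity, $I_C$ tends to $0$.

(b) If $c$ is not copositive, the rescaled copies of convex zones with $I_C(A)<0$ are dense among convex bodies.

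(c) If a convex zone has $I_C(A)<0$, then $Q_c(w)<0$ for some $w\ge0$ supported on at most $\operatorname{diam}A+2$ consecutive integers.

In particular, $I_C\ge0$ on all convex zones if and only if $c$ is copositive.

### 5.1 Construction

Fix an even $C^8$ spline $g_*\ge0$ supported in $[-1,1]$, with $g_*(0)>0$ and $\int_0^1t^3g_*=6$. Then $\Phi_*=\mathcal Tg_*$ is non-negative and supported in $[-1,1]$, and
$$\Phi_*(0)=1,\qquad \Phi_*(d)\ge1-\tfrac16|d|^3\int_0^1g_* .$$

Let $\phi$ be a centred B-spline of order 10, normalized by $\phi(0)=1$. It is even, $C^8$ and non-increasing on $[0,\infty)$, and $\phi''(0)<0$. Moreover $\phi=\psi*\psi$ for an even function $\psi\ge0$. Near the origin $\phi$ decreases quadratically and $\Phi_*$ at most cubically. We may therefore shrink $\phi$ by a rational factor so that it is supported in $[-1,1]$ and $\phi\le\Phi_*$.

Let $\delta\le1/20$ be a positive rational, to be fixed in Section 5.3. With $t_j=(|d|^3-j^3)/(3j^2\delta)$, define
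$$\Psi(d)=\sum_{j=1}^R\Big[c_j\,\phi(t_j)+B\big(\phi(t_j/2)-\phi(2t_j)\big)\Big],\qquad \Phi(d)=\Phi_*(d/\delta)+\Psi(d).$$
The ratio of $t_j$ to $t_j'=(|d|-j)/\delta$ is $(d^2+|d|j+j^2)/(3j^2)\ge1/3$. So the $j$-th term is supported where $\big||d|-j\big|\le6\delta$, and there the ratio lies in $[1/2,2]$. It follows that both $\phi(t_j)$ and $\phi(t_j')$ lie between $\phi(2t_j)$ and $\phi(t_j/2)$. Hence
$$\Phi(j)=c_j\quad(j\in\mathbb Z),\qquad \Phi(d)\ge\sum_{j\in\mathbb Z}c_j\,\phi\big((d-j)/\delta\big).\tag{5.1}$$

For a finite positive measure $\nu$ with compact support, let $v=\psi(\cdot/\delta)*\nu\ge0$. Then (5.1) gives
$$\iint\Phi(\xi-\zeta)\,\nu(d\xi)\,\nu(d\zeta)\ \ge\ \frac1\delta\int_0^1Q_c\big((v(x+i))_{i\in\mathbb Z}\big)\,dx .\tag{5.2}$$

Put
$$g_1(d)=\delta^{-4}g_*(d/\delta)+2\big(\Psi'(d)/d^2\big)' .$$
One integration by parts shows that $\mathcal Tg_1=\Phi$. Since $\Psi$ is piecewise polynomial in $d^3$, the function $g_1$ is piecewise polynomial. It is even and $C^6$.

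Set $a=R+1$ and $b=10a$. Then $g_1\ge0$ on $[-1/2,1/2]$, and $g_1=0$ outside $[-a,a]$. Let $K$ bound $|g_1|$ for all $c\in[-B,B]^R$. Choose an even $C^8$ spline $\chi$ with $0\le\chi\le1$, equal to 1 on $[-b,b]$ and to 0 outside $[-2b,2b]$. For an integer $M\ge32K$, to be fixed in Section 5.4, define
$$g(h)=\chi(h_1)\chi(h_2)\big(g_1(h_1)+Mh_2^2\big),\qquad C=\mathcal Dg .$$
This $C$ has the form stated in the theorem, and $C(0)=3\delta^{-4}g_*(0)>0$. The two integrals in (a) vanish by Lemma 4.1.

Call a chord **critical** if $1/2\le|h_1|\le a$ and $|h_2|<1/4$. For any other chord, either $g_1(h_1)\ge0$ or $\frac M2h_2^2\ge K$. Therefore
$$g(h)\ge\tfrac M2\,\chi(h_1)\chi(h_2)\,h_2^2-K\,\mathbf 1\{h\text{ is critical}\}.\tag{5.3}$$
Directly from the definition,
$$g(h)\ge g_1(h_1)\qquad\text{if }|h_2|\le b\text{ or }|h_1|>a.\tag{5.4}$$

### 5.2 Zones with negative covariance

We prove (b) and the remaining part of (a). Let $w\ge0$ be finitely supported, with $Q_c(w)<0$ and $\sum w_j=2$. The concave function
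$$f_\varepsilon(x)=-\frac\varepsilon2\sum_jw_j|x-j|$$
has $-f_\varepsilon''=\varepsilon\sum w_j\delta_j$, where $\delta_j$ is a unit mass at $j$. Its slope is $\varepsilon$ far to the left and $-\varepsilon$ far to the right.

Let $A_0$ be the body to be approximated. After taking its Minkowski sum with a small disc, we may assume that its boundary has a Lipschitz tangent. Let $o$ be the intersection of its upper supporting lines of slopes $\pm\varepsilon$, and let $A_\varepsilon$ be the convex hull of $A_0$ and $o$. Then $A_\varepsilon\to A_0$ as $\varepsilon\to0$. The boundary of $A_\varepsilon$ is straight on both sides of $o$ and has a Lipschitz tangent away from $o$.

For large $\lambda$, replace the corner of $\lambda A_\varepsilon$ by a translate of the graph of $f_\varepsilon$. This changes a set of diameter independent of $\lambda$ and gives a convex zone $A$.

Only chords of length at most $4b$ contribute to $I_C(A)$. Each subtends a boundary arc whose length is bounded independently of $\lambda$. There are two kinds.

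- *The arc contains a bend of $f_\varepsilon$.* For large $\lambda$ both ends lie on the graph, so $|h_2|\le\varepsilon|h_1|$ and $g(h)=g_1(h_1)+O(\varepsilon^2)$. By Lemma 4.2 and (5.1), these chords contribute $\varepsilon^2Q_c(w)+O(\varepsilon^4)$, with a constant independent of $\lambda$.
- *The arc contains no bend.* The chord meets the boundary at angles $O(1/\lambda)$. The perimeter is $O(\lambda)$, so by (S2) these chords contribute $O(1/\lambda)$ for fixed $\varepsilon$.

Taking first $\varepsilon$ small and then $\lambda$ large gives $I_C(A)<0$, with $A/\lambda$ as close to $A_0$ as desired. For a large disc only chords of the second kind occur, which completes (a).

### 5.3 Thin zones

We begin the proof of (c) by showing that $I_C(A)\ge0$ whenever $A$ lies in a strip of width at most $1/10$.

By (5.3) we may assume that $A$ has a critical chord. The strip then has absolute slope less than 1, since otherwise that chord would satisfy $|h_1|\le|h_2|+\sqrt2/10<1/2$. So every chord has $|h_2|\le|h_1|+1$, and (5.4) applies to all chords.

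Let $v(x)$ be the length of the vertical section of $A$ at $x$. Put $v_0=\max v$ and $\gamma(t)=\int v(x)v(x+t)\,dx$. Lemma 4.1, applied both to $g$ and to $h\mapsto g_1(h_1)$, gives
$$I_C(A)\ge\int g_1(h_1)\,d\mu_A=\int\mathcal Dg_1(t)\,\gamma(t)\,dt .$$
Here $\mathcal D$ acts in one variable, where $\mathcal Dg_1=(t^3g_1)''/(2t)$. Since $2t^3(\Psi'/t^2)'=2t\Psi''-4\Psi'$, we have
$$\mathcal Dg_1(t)=\delta^{-4}(\mathcal Dg_*)(t/\delta)+\Psi''''(t).$$
Integration by parts gives $\int\mathcal Dg_*=\int g_*>0$.

The function $v$ is concave on its support, which has length at least $1/2$. Thus $\gamma(0)\ge v_0^2/6$. Its total variation is $2v_0$, so
$$|\gamma(t)-\gamma(0)|\le2v_0^2|t|,\qquad \Big|\int\Psi''''\gamma\Big|=\Big|\iint\Psi''(x-y)\,dv(x)\,dv(y)\Big|\le4v_0^2\|\Psi''\|_\infty .$$
As $\|\Psi''\|_\infty=O(\delta^{-2})$, we obtain
$$I_C(A)\ge v_0^2\Big(\frac{\delta^{-3}}6\int g_*-K_1\delta^{-2}\Big),$$
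where $K_1$ depends only on $R$, $B$, $g_*$ and $\phi$. **Fix $\delta$** so that the bracket is positive.

### 5.4 Thick zones with many short chords

From now on, every strip containing $A$ has width greater than $1/10$. Let $\beta_\theta(L)$ be the measure of the offsets at which lines of direction $\theta$ cut chords of length in $(0,L]$. Put
$$S=\int_0^\pi\beta_\theta(b)\sin^2\theta\,d\theta,\qquad S_0=\frac1{20}\int_{\arctan0.7}^{\arctan0.8}\sin^2\theta\,d\theta .$$
We show that $I_C(A)\ge0$ if $S\ge S_0$.

**Step 1: the positive term.** By Lemma 3.1 there is a chord longer than $1/10$ in every direction. By concavity, the offsets with $\ell\le1/20$ have measure no greater than those with $1/20\le\ell\le1/10$. So at least half of the lines counted by $\beta_\theta(b)$ have $\ell\ge1/20$. Hence
$$\int\chi(h_1)\chi(h_2)\,h_2^2\,d\mu_A\ge\tfrac12\,20^{-5}S.\tag{5.5}$$

**Step 2: the critical chords.** Fix $\theta$. The chords counted by $\beta_\theta(2a)$ fill either all of $A$ or at most two caps, each cut off by a base of length $2a$. Let $A'$ be one of these sets, and let $t$ be the length of its interval of offsets. Its diameter is at least $t$, and by Lemma 3.1 it lies in a strip of width $2a$.

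Let $\theta'$ make an angle of at least $\pi/4$ with this strip. The lines of direction $\theta'$ that meet $A'$ have offsets of measure at least $(t-2a)/\sqrt2-2a$. Those that meet the base account for at most $2a$. Each remaining line meets $A$ only within $A'$, in a chord of length at most $2\sqrt2\,a\le b$. Thus
$$\beta_{\theta'}(b)\ge t/\sqrt2-6a .$$
These directions form an arc of length $\pi/2$, over which $\sin^2$ has integral greater than $1/4$. It follows that $t\le\sqrt2\,(4S+6a)$.

Critical chords have length at most $2a$. Therefore
$$\mu_A(\text{critical chords})\le\pi(2a)^3\cdot2\sqrt2\,(4S+6a).\tag{5.6}$$

**Step 3: comparison.** For $S\ge S_0$, the right side of (5.6) is at most $K_2S$, with $K_2$ depending only on $a$. **Fix $M$** to be an integer at least $\max(32K,\ 4\cdot20^5KK_2)$. Then (5.3), (5.5) and (5.6) give $I_C(A)\ge0$.

### 5.5 Thick zones with few short chords

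It remains to treat $S<S_0$. Let $f$ be the upper boundary of $A$ and $\nu=-f''$.

**Step 1: two long, nearly straight arcs.** Some direction of slope $m\in[0.7,0.8]$ has $\beta_\theta(b)<1/20$. Hence a line $l$ of this slope, within distance $1/20$ of the upper supporting line, cuts a chord longer than $b$. On an interval of length $5a$ we therefore have $0\le f-l\le0.1$. By concavity, $f'\in[0.6,0.9]$ on the middle subinterval $U_+$ of length $3a$.

In the same way, $f'\in[-0.9,-0.6]$ on an interval $U_-$ of length $3a$, which lies to the right of $U_+$. Let $J$ be the closed interval between the midpoints of $U_+$ and $U_-$. Let $\nu_1$ be the restriction of $\nu$ to $J$.

**Step 2: the upper chords.** Let $\mathcal U$ be the set of chords joining points of the graph with $x<y\le x+a$ and $[x,y]\cap J\ne\varnothing$. Their absolute slopes are at most $0.9$, so $g(h)\ge g_1(h_1)$ by (5.4).

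If $[x,y]\subset J$, then $\sigma_\nu=\sigma_{\nu_1}$. Otherwise $[x,y]$ lies in $U_+$ or $U_-$. The chord then has absolute slope at least $0.6$, so it is not critical and $g(h)\ge0$. Also $\sigma_\nu\ge\sigma_{\nu_1}\ge0$.

In both cases $g\,\sigma_\nu\ge g_1\,\sigma_{\nu_1}$. The latter product vanishes for all other pairs $x<y$. By Lemma 4.2,
$$\int_{\mathcal U}g\,d\mu_A\ge\iint\Phi(\xi-\zeta)\,\nu_1(d\xi)\,\nu_1(d\zeta).\tag{5.7}$$
Both $g$ and $S$ are unchanged by reflection in the horizontal axis. The lower boundary therefore gives a set of chords $\mathcal L$, disjoint from $\mathcal U$, and a measure $\nu_2$ satisfying the same inequality.

**Step 3: every critical chord lies in $\mathcal U\cup\mathcal L$.** A critical chord has slope $m$ with $|m|<1/2$. The concave function $F(x)=f(x)-mx$ increases strictly on $U_+$ and decreases strictly on $U_-$. Let $F_0$ be the larger of its values at the ends of $J$.

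The set $\{F\ge F_0\}$ is a subinterval of $J$ containing half of $U_+$ or half of $U_-$. So the line of slope $m$ and intercept $F_0$ cuts a chord with $|h_1|\ge3a/2$. Every higher parallel chord has both ends on the graph over $J$. There is a corresponding line for the lower boundary. By (S1), all parallel chords between the two lines have $|h_1|>a$ and are not critical. This proves the claim.

**Step 4: conclusion.** By Step 3, (5.3) and (5.7),
$$I_C(A)\ge\sum_{k=1}^2\iint\Phi(\xi-\zeta)\,\nu_k(d\xi)\,\nu_k(d\zeta).$$
If $I_C(A)<0$, one of these terms is negative, and (5.2) supplies $w\ge0$ with $Q_c(w)<0$. The function $v$ in (5.2) is supported in an interval of length at most $\operatorname{diam}A+1$, which gives the bound on the support of $w$. This proves (c), and with it Theorem 5.1. $\blacksquare$

## 6 Sequences that encode a Diophantine equation

**Proposition 6.1 (algebraic input).** For every recursively enumerable $H$ there are $R$ and rational polynomials $c_1(\tau),\dots,c_R(\tau)$ such that $c(1/n)$ is copositive if and only if $n\notin H$.

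We use one observation twice.

**Lemma 6.2 (weight shifting; after Motzkin & Straus 1965).** Let $W$ have unit diagonal. If $w$ has minimal support among the non-negative vectors with $Q_W(w)<0$, then $W_{ij}<1$ for all distinct $i,j$ in that support.

*Proof.* If $W_{ij}\ge1$, then $t\mapsto Q_W(w+t(e_i-e_j))$ is concave on $[-w_i,w_j]$. It is therefore negative at an endpoint, where the support is smaller. $\blacksquare$

### 6.1 A periodic matrix

**Lemma 6.3.** There is a symmetric matrix $W(\tau)$ indexed by $\mathbb Z$ such that $W(1/n)$ is copositive if and only if $n\notin H$. Its diagonal entries are 1 and its other entries are rational polynomials in $\tau$. It is banded, and $W_{i+N,j+N}=W_{ij}$, with bandwidth and period $N$ independent of $\tau$.

*Proof.* **Step 1: linear dynamics.** Take $P(n,y_1,\dots,y_m)$ from (S3) and put $k=2\deg P$. Let $\xi(y)$ be the vector of all monomials in $y$ of degree at most $k$. There are non-negative integer matrices $T_i$ with $T_i\xi(y)=\xi(y+e_i)$.

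For a large integer $\kappa$, put $L_i=T_i/\kappa$ for $1\le i\le m$, and $L_0=0$. Define a vector of rational polynomials $u(\tau)$ by
$$\langle u(1/n),\xi(y)\rangle=\frac{1-P(n,y)^2}{\kappa\,n^k}.$$
Choose $\kappa$ so that $\|L_i\|\le1/2$ and $|u(\tau)|\le1/2$ on $[0,1]$. Write $u=u(1/n)$.

For each $t\in\mathbb Z$, introduce non-negative vectors $x_{t,0},\dots,x_{t,m}$ and non-negative scalars $\lambda_t,z_t$, with finitely many non-zero entries in all. Set
$$x_t=\sum_ix_{t,i},\qquad \Delta_t=x_t-\sum_iL_ix_{t-1,i}-\lambda_t\,\xi(0),$$
$$E=\sum_t\big(|\Delta_t|^2+z_t^2-2z_t\langle u,x_t\rangle\big).$$
Call an assignment **admissible** if for each $t$ there is an index $i(t)$ with $x_{t,i}=0$ for all $i\ne i(t)$.

**Step 2: the case $n\in H$.** Write a zero of $P(n,\cdot)$ as $y=e_{i(0)}+\dots+e_{i(T-1)}$, and put $i(T)=0$. Take $\lambda_0=1$ and
$$x_{t,i(t)}=L_{i(t-1)}\cdots L_{i(0)}\,\xi(0)\qquad(0\le t\le T).$$
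Take $z_T=\langle u,x_T\rangle$, which is positive, and let all other variables vanish. This assignment is admissible, every $\Delta_t$ is zero, and $E=-z_T^2<0$.

**Step 3: the case $n\notin H$.** Given an admissible assignment, define
$$\hat x_t=L_{i(t-1)}\hat x_{t-1}+\lambda_t\,\xi(0),$$
starting from zero before the first non-zero variable. Each $\hat x_t$ is a non-negative combination of vectors $\xi(y)$ with $y$ a non-negative integer vector. Since $P(n,y)^2\ge1$, we have $\langle u,\hat x_t\rangle\le0$.

The errors $\epsilon_t=|x_t-\hat x_t|$ satisfy $\epsilon_t\le\frac12\epsilon_{t-1}+|\Delta_t|$. Hence $\sum\epsilon_t^2\le4\sum|\Delta_t|^2$. Also
$$z_t^2-2z_t\langle u,x_t\rangle\ge z_t^2-z_t\epsilon_t\ge-\epsilon_t^2/4 .$$
Thus $E\ge0$.

**Step 4: normalization.** The coefficient $d_x$ of the square of any variable $x$ in $E$ lies in $[1,5/4]\cap\kappa^{-2}\mathbb Z$ and does not depend on $\tau$. For each $x$, add $\kappa^2(4-d_x)$ terms $(2x'-x/\kappa)^2$, each with its own new non-negative variable $x'$. These terms are non-negative and can all be made zero. Every diagonal coefficient is now 4, and we divide the form by 4.

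Next, replace by 1 each matrix entry that pairs a coordinate of $x_{t,i}$ with one of $x_{t,i'}$, for $i\ne i'$. This does not alter the form on admissible assignments. By Lemma 6.2, if the new form takes a negative value on the non-negative orthant, it does so on an admissible assignment. Listing the variables in order of $t$ gives $W(\tau)$. $\blacksquare$

### 6.2 Proof of Proposition 6.1

Let $W_{ij}=0$ for $|i-j|>d$. Replace $N$ by a multiple so that $N>3d$. Let $[i]\in\{0,\dots,N-1\}$ be the residue of $i$, and put
$$L=10^N,\qquad s(i)=Li+10^{[i]},\qquad R=(3d+\tfrac12)L .$$
Call the numbers $s(i)-s(j)$ with $0<|i-j|\le3d$ **allowed**. An allowed number determines $i-j$, $[i]$ and $[j]$, so we may set $c_{s(i)-s(j)}=W_{ij}$. Set $c_k=1$ for every other $|k|\le R$, and $c_k=0$ for $|k|>R$.

Then $c_{s(i)-s(j)}=W_{ij}$ for all $i,j$. So if $c$ is copositive, $W$ is too.

Conversely, let $w\ge0$ have $Q_c(w)<0$ and minimal support. By Lemma 6.2, every non-zero difference of support points of size at most $R$ is allowed. No gap between consecutive support points exceeds $(d+\frac12)L$. Indeed, $c$ would vanish on all differences across such a gap, and one of the two sides would be a smaller example.

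The $k$-th gap is therefore
$$Lm_k+10^{p_k}-10^{q_k},\qquad 1\le m_k\le d,\qquad p_k\equiv q_k+m_k\pmod N .$$
A sum of two or three consecutive gaps is at most $R$, so it is allowed. Compare decimal digits, noting that no carries occur. After common elements are cancelled between the exponents $p$ and the exponents $q$ in such a sum, just one of each must remain.

For two consecutive gaps, this means that $q_{k+1}=p_k$ (a forward link) or $p_{k+1}=q_k$ (a backward link). Two consecutive links cannot be of different types:

- Forward then backward leaves, with $q=q_{k+1}$, the residues $\{q,\ q+m_{k+1}\}$ and $\{q-m_k,\ q-m_{k+2}\}$.
- Backward then forward leaves, with $p=p_{k+1}$, the residues $\{p+m_k,\ p+m_{k+2}\}$ and $\{p,\ p-m_{k+1}\}$.

In either case the two multisets are disjoint, because $N>2d$. So two exponents of each sign remain, a contradiction.

Reflecting $w$ if necessary, we may assume that all links are forward. With $i_1=q_1$ and $i_{k+1}=i_k+m_k$, the support is then a translate of $\{s(i_k)\}$. Placing the same weights at the indices $i_k$ gives a negative value of $Q_W$. Thus $c$ is copositive exactly when $W$ is, and Lemma 6.3 completes the proof. $\blacksquare$

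## 7 The universal family and undecidability

### 7.1 Proof of part (A)

Take $c(\tau)$ from Proposition 6.1, and an integer $B$ bounding its entries on $[0,1]$. With the splines of Theorem 5.1, put
$$C_\tau=\varepsilon_0\Big(G_0+\sum_{j=1}^Rc_j(\tau)\,G_j\Big).$$
Each $G_j$ is $C^4$ with compact support, so its Fourier transform is $O((1+|\omega|)^{-4})$. By (3.1), a small rational $\varepsilon_0>0$ gives $|\operatorname{coh}-r|\le\min(\eta,1-|r|)$ for all $\tau\in[0,1]$. The structure is then valid, and its fine-scale correlation is $r+C_\tau(0)>r$.

The two alternatives follow from Theorem 5.1(b), (c) and Proposition 6.1. For $n\notin H$, large discs give $\rho_*=r$ by Theorem 5.1(a).

For the last assertion, write $C=C_\tau$. The function $|h|$ is a positive multiple of $\int(1-\cos h\cdot\omega)\,|\omega|^{-3}\,d\omega$. Theorem 5.1(a) therefore gives
$$\hat C(0)=0,\qquad\int\hat C(\omega)\,|\omega|^{-3}\,d\omega=0 .$$
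Since $C\ne0$, there is $\omega_0\ne0$ with $\hat C(\omega_0)<0$. Thus $\operatorname{coh}(\omega_0)<r$.

Let $u(s)=\frac12+\frac14\cos(\omega_0\cdot s)$ on the square $(0,\lambda)^2$, and $u=0$ elsewhere. For a large integer $\lambda$,
$$\iint C(s-t)\,u(s)\,u(t)\,ds\,dt=\frac{\lambda^2}{32}\,\hat C(\omega_0)+O(\lambda)<0 .$$
Inside the square, form a comb from the spine $0<s_2<1/k$ and the teeth
$$i<ks_1<i+u(i/k,s_2),\qquad 1\le i<k\lambda .$$
These combs are connected zones, and their indicators converge weakly to $u$ as $k\to\infty$. As $C$ is continuous, $I_C<0$ on the comb for large $k$. $\blacksquare$

### 7.2 Proof of part (B)

Apply (A) to an undecidable set $H$. Statement 1 is immediate.

For statement 2, an algorithmic sufficient condition means a procedure that accepts only when $\rho_*\ge r$. It need not halt otherwise. If it accepted all but finitely many $n\notin H$, the complement of $H$ would be recursively enumerable, and $H$ would be decidable.

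For statement 3, both $H$ and its complement are infinite. So the set in question has infinitely many connected components, whereas a semialgebraic subset of the line has finitely many.

For statement 4, polygons with $\rho(A)<r$ exist for $n\in H$ by continuity. A computable bound on the number of sides would decide $H$ by Proposition 8.1 below. A computable bound on the diameter would, by Theorem 5.1(c), reduce membership in $H$ to the copositivity of one finite rational matrix. That is decidable by (S4). $\blacksquare$

## 8 What can be computed

The two propositions of this section prove part (C).

**Proposition 8.1 (boundedly many sides).** Given a spline $C$ and an integer $m$, one can decide whether $I_C(A)<0$ for some convex polygon with at most $m$ sides.

*Proof.* Triangulate the polygon from one vertex. Then $I_C(A)$ is a finite sum of integrals of polynomials over polytopes in $\mathbb R^4$, one for each pair of triangles and each cell of $C$. The inequalities defining these polytopes have coefficients that are polynomials in the vertices of $A$.

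Fixing the signs of the minors of these systems fixes the combinatorial types of the polytopes. Their vertices are then rational functions of those of $A$. Triangulate the polytopes, fix also the orientations of the simplices, and integrate. This expresses $I_C(A)$ as an explicit rational function on each of finitely many explicit semialgebraic sets. Now apply (S4). $\blacksquare$

**Proposition 8.2 (approximation).** For a model, let $K_0=\sup_h e^{|h|}|C(h)|$. Let $\rho_D$ be the infimum of $\rho(A)$ over convex zones in $[0,D]^2$. Then
$$\rho_D-6K_0/D\le\rho_*\le\rho_D ,$$
and $\rho_*$ can be computed to any prescribed accuracy.

*Proof.* The upper bound is clear. Put $F(h)=C(h)-(\rho_D-r)e^{-|h|}$, so that $|F(h)|\le2K_0e^{-|h|}$. For a convex zone $A$, the functional $I_F$ is non-negative on the intersection of $A$ with any translate of the square. Integrating over the translates gives
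$$\int F\Lambda\,\gamma_A\ge0,\qquad \Lambda(h)=\prod_{i=1}^2(1-|h_i|/D)_+ .$$
Since $0\le1-\Lambda\le\sqrt2\,|h|/D$,
$$I_F(A)\ge-\frac{2\sqrt2\,K_0}{D}\int|h|\,e^{-|h|}\,\gamma_A(h)\,dh .$$
The last integral is at most $2V(A)$, because $\gamma_A$ is non-increasing along rays and $\int_0^\infty(t-2)\,te^{-t}\,dt=0$. Dividing by $V(A)$ proves the lower bound.

By (S1), every convex zone in the square is a translate of a set $LA_0$. Here $L$ is an invertible linear map with $\|L\|\le D$, and $A_0$ is a convex body between the discs of radii 1 and 2. The infimum of $\rho$ over all such sets lies in $[\rho_*,\rho_D]$. Moreover,
$$\rho(LA_0)-r=\frac{\iint_{A_0\times A_0}C(L(s-t))\,ds\,dt}{\iint_{A_0\times A_0}e^{-|L(s-t)|}\,ds\,dt}.$$
The denominator is at least $\pi^2e^{-4D}$. Both integrals are Lipschitz in $L$ and in $A_0$, for the Hausdorff metric, with computable constants. A finite net therefore computes this infimum to any accuracy. Taking $D$ large finishes the proof. $\blacksquare$

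## 9 Discussion

### 9.1 Main contributions

Huang (2026) characterized the models whose zonal correlation does not change at all. We have shown that the one-sided property, that the correlation never falls below a threshold, has no effective characterization over convex zones in the plane. This holds arbitrarily close to the intrinsic correlation model. The reason is Theorem 5.1: the bends of a convex boundary can carry an arbitrary non-negative sequence, and one spline can make every other feature of a convex shape harmless.

### 9.2 Implications for spatial analysis

Convexity can give protection that the coherence does not reveal. For $n\notin H$, every convex zone stays at or above the threshold, although the coherence and some connected zones fall below it. Better sufficient conditions for convex zones are therefore worth seeking, but each of them will be incomplete.

A numerical tolerance removes the obstruction. For the models considered here, Proposition 8.2 encloses the range to any stated accuracy.

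### 9.3 Limitations

**The examples.** The cross-covariances are anisotropic and have very many pieces. The isotropic case and dimensions above two are not settled here.

**The size of the reversal.** In the hard instances the reversing zones are very large and the correlation falls only slightly below the threshold. By Proposition 8.2, undecidability cannot hold with a fixed margin.

**Design level.** The results concern correlations under the law of the fields, for a zone shape or a mixture of shapes. The shapes are not required to tile a study region, and sampling fluctuation is not considered.

## References

- Averkov, G., & Bianchi, G. (2009). Confirmation of Matheron's conjecture on the covariogram of a planar convex body. *Journal of the European Mathematical Society*, 11, 1187–1202.
- Baumgartner, B. (2007). Thermodynamic stability: a note on a footnote in Ruelle's book. arXiv:0704.0417.
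- Emery, X., & Lantuéjoul, C. (2026). On the compatibility between the spatial moments and the codomain of a real random field. arXiv:2602.03740.
- Gehlke, C. E., & Biehl, K. (1934). Certain effects of grouping upon the size of the correlation coefficient in census tract material. *Journal of the American Statistical Association*, 29(185A), 169–170.
- Hatami, H., & Norin, S. (2011). Undecidability of linear inequalities in graph homomorphism densities. *Journal of the American Mathematical Society*, 24, 547–565.
- Huang, X. (2026). A unified theory of scale. arXiv:2611.38433.
- Journel, A. G., & Huijbregts, C. J. (1978). *Mining Geostatistics*. Academic Press.
- Lamboley, J., & Novruzi, A. (2009). Polygons as optimal shapes with convexity constraint. *SIAM Journal on Control and Optimization*, 48, 3003–3025.
- Matheron, G. (1975). *Random Sets and Integral Geometry*. Wiley.
- Matiyasevich, Y. (1993). *Hilbert's Tenth Problem*. MIT Press.
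- Motzkin, T. S., & Straus, E. G. (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17, 533–540.
- Murty, K. G., & Kabadi, S. N. (1987). Some NP-complete problems in quadratic and nonlinear programming. *Mathematical Programming*, 39, 117–129.
- Openshaw, S., & Taylor, P. J. (1979). A million or so correlation coefficients: three experiments on the modifiable areal unit problem. In N. Wrigley (Ed.), *Statistical Applications in the Spatial Sciences* (pp. 127–144). Pion.
- Rote, G. (2024). Probabilistic finite automaton emptiness is undecidable for a fixed automaton. arXiv:2412.05198.
- Santaló, L. A. (1976). *Integral Geometry and Geometric Probability*. Addison-Wesley.
- Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory* (2nd ed.). Cambridge University Press.
- Tarski, A. (1951). *A Decision Method for Elementary Algebra and Geometry*. University of California Press.
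- Wackernagel, H. (2003). *Multivariate Geostatistics* (3rd ed.). Springer.
- Wang, Z., & Navascués, M. (2017). Two dimensional translation-invariant probability distributions: approximations, characterizations and no-go theorems. arXiv:1703.05640.
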